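# A square-root law for the non normal amplification of quasi-cycles on networks of equivalent nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excitatory–inhibitory model of Nicoletti et al. is studied, in the linear noise approximation, on networks whose nodes have equal volumes and are all equivalent under symmetry, as in their triangular loop. When the damping is bounded below and the reactivity is bounded above, the variance per node stays bounded on loops of every length. On any such network with $\Omega$ nodes it is at most $\exp(O(\sqrt\Omega))$. An explicit network of bounded degree, assembled from triangular loops with exactly tuned weights, reaches $\exp(c\sqrt\Omega)$, provided the allowed reactivity is large enough compared with the damping. Under the same condition the largest stationary entropy is of order $\Omega^{3/2}$. For infinitely many fixed sizes, the optimal power of the reactivity is shown to be $4\lfloor\sqrt\Omega\rfloor-2$, whereas loops allow at most the power $2$.

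## I. Introduction

A population model with a stable equilibrium can keep oscillating because of demographic noise [1]. These quasi-cycles are usually small, but the coupling between populations can enlarge them. Along a directed chain of excitatory–inhibitory units their amplitude grows exponentially with the distance from the source [2]. The responsible property is non normality: a Jacobian that does not commute with its transpose may amplify a perturbation before damping it [3,4].

Nicoletti, Zagli, Fanelli, Livi, Carletti and Innocenti [5] tested this mechanism on a loop of three equivalent nodes. They held the spectral abscissa $\alpha$ fixed and found that the variance and the stationary entropy increase with the numerical abscissa, or reactivity, $w$. They also suggested that triangular loops could be the elementary modules of stochastic amplifiers. We ask how much more can be obtained from a network that shares the defining feature of their loop: no node is distinguishable from any other.

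Earlier work gives little reason to expect a large gain. Translation invariance splits an excitatory–inhibitory system into small independent blocks [6], and closing a uniform chain into a ring makes its matrix normal [7]. Strong non normality in networks has been associated with hierarchy and a scarcity of cycles [8,9], and a network of equivalent nodes has no hierarchy. On the other hand, Godsil showed that Cayley digraphs can contain Jordan blocks [10], and Babai and Li et al. found such blocks under stronger symmetry requirements [11,12]. Those results concern diagonalizability. To our knowledge, the amplification that such networks allow at prescribed size, damping and reactivity has not been determined.

We work with the model of [5], at equal volumes and in the linear noise approximation. Impose $\alpha\le-a$ and $w\le W$, where $0<a\le1$ and $W\ge a$, and put

$$Q=(1+2W)(1+2W/a).$$

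We prove that the variance per node of a network of $\Omega$ equivalent nodes is at most $(2/a)\,Q^{2\sqrt\Omega}$. If the network also has the threefold symmetry of an assembly of triangles, the exponent improves to $2\sqrt{\Omega/3}$. When $Q>650$, we construct such assemblies, with at most sixteen inputs per node, whose variance is at least

$$(Q/650)^{(2-o(1))\sqrt{\Omega/3}}.$$

The square root is therefore the true growth law. Any $W>0$ is covered if $a$ is small enough. In the same range the largest entropy grows as $\Omega^{3/2}$, while that of a loop is at most extensive. In our construction every Fourier mode that is amplified travels along an open chain. Different modes have their chains cut at different places, so the network itself has no boundary.

Section II describes the model. Section III gives the construction and its spectrum. Section IV contains the upper and lower bounds on the variance, and Section V those on the entropy.

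## II. Stochastic model

Each node $j=1,\dots,\Omega$ has volume $V$ and hosts an excitatory and an inhibitory population, with concentrations $x_j$ and $y_j$. Let $\mathcal A$ be a nonnegative adjacency matrix and let $\Gamma_{jk}=\mathcal A_{jk}-\delta_{jk}\sum_l\mathcal A_{jl}$ be its Laplacian. As in [5], deaths occur at rates $x_j$ and $y_j$. The birth rates are obtained by applying the sigmoid $1/(1+e^{-(\cdot)})$ to

$$-r\left(y_j-\tfrac12\right)+D[\Gamma(x-y)]_j\qquad\text{and}\qquad r\left(x_j-\tfrac12\right)+D[\Gamma(x-y)]_j ,$$

with $r,D>0$. We write

$$\rho=r/4,\qquad Z=-\tfrac D2\,\Gamma ,$$

and call $-Z_{jk}$ the weight of the link from $k$ to $j$. Every real matrix $Z$ with nonpositive off-diagonal entries and zero row sums describes a network.

A symmetry is a permutation of the nodes that commutes with $Z$. We call the network *homogeneous* if some group of symmetries acts transitively on the nodes. We call it *triangular* if such a group can be chosen with a central element of order three. That element has no fixed node, since by transitivity it would otherwise fix every node. It therefore divides the network into triangles and rotates them all at once. A *loop* is a homogeneous network with a cyclic transitive group.

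Let $P$ be the $3\times3$ cyclic permutation matrix and put $\mathcal A_\epsilon=\epsilon P+(1-\epsilon)P^T$. The loop of [5] is

$$Z_\triangle=\tfrac D2(I-\mathcal A_\epsilon).$$

Choose a unit vector $\phi$ with $P\phi=e^{-2\pi i/3}\phi$. The constant vector, $\phi$ and $\bar\phi$ are eigenvectors of $Z_\triangle$, with eigenvalues $0$, $z_0$ and $\bar z_0$, where

$$z_0=\tfrac D2\left[\tfrac32+i\sqrt3\left(\epsilon-\tfrac12\right)\right].\tag{1}$$

As $D>0$ and $\epsilon\in[\frac12,1)$ vary, $z_0$ covers the sector $0\le\sqrt3\,\mathrm{Im}\,z_0<\mathrm{Re}\,z_0$.

## III. Deterministic limit

For $V\to\infty$ the state $x_j=y_j=\frac12$ is a fixed point. In the orthonormal variables $u=(\delta x-\delta y)/\sqrt2$ and $v=(\delta x+\delta y)/\sqrt2$, its Jacobian is

$$\mathcal J=-I+\begin{pmatrix}0&-\rho\\ \rho-Z&0\end{pmatrix}.$$

Each eigenvalue $z$ of $Z$ gives two eigenvalues $\lambda_\pm$ of $\mathcal J$. The Hermitian part of $\mathcal J$ has eigenvalues $-1\pm\sigma/2$, where $\sigma$ runs over the singular values of $Z$, and $w$ is the largest of them. Thus

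$$\lambda_\pm=-1\pm\sqrt{\rho(z-\rho)},\qquad w=-1+\tfrac12\|Z\|.\tag{2}$$

The largest real part of an eigenvalue is $\alpha\ge-1$. A unitary change of basis that splits $Z$ into blocks also splits $\mathcal J$, and (2) applies to each block.

Symmetry limits the size of these blocks, through the decomposition into irreducible representations that is familiar from cluster synchronization [13]. Under a transitive group, $\mathbb C^\Omega$ contains $m_\pi$ copies of each irreducible representation $\pi$. By Schur's lemma, $Z$ is unitarily equivalent to a direct sum of blocks of sizes $m_\pi$. By Frobenius reciprocity [14], $m_\pi$ is the dimension of the subspace of $\pi$ fixed by the stabilizer of a node. Hence $m_\pi\le\dim\pi$, and

$$m_\pi^2\le m_\pi\dim\pi\le\Omega .$$

In a triangular network, all copies of $\pi$ lie in one eigenspace of the central rotation, and each eigenspace has dimension $\Omega/3$. In a loop, every $\pi$ has dimension one. So all blocks have size at most

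$$m=\begin{cases}\lfloor\sqrt\Omega\rfloor&\text{for homogeneous networks,}\\ \lfloor\sqrt{\Omega/3}\rfloor&\text{for triangular networks,}\\ 1&\text{for loops.}\end{cases}\tag{3}$$

We now build a triangular network whose blocks have the largest size allowed by (3). Start from any stable loop $Z_\triangle$ with $\frac12\le\epsilon<1$, and choose a strength $s$ with

$$0<12s\le\min\{\rho,\ \mathrm{Re}\,z_0-\sqrt3\,\mathrm{Im}\,z_0\}.\tag{4}$$

Equivalently, $0<s\le\min\{r/48,\ D(1-\epsilon)/8\}$. Let $p\ge5$ be a prime and $\theta$ a primitive root modulo $p$. Place one triangle at each pair $(l,n)$, where $l\in\mathbb Z_{p-1}$ labels the layers of a ring and $n\in\mathbb Z_p$ is the position in a layer. The number of nodes is $\Omega=3p(p-1)$.

A state $f$ assigns a vector $f(l,n)\in\mathbb C^3$ to each triangle. Define

$$(Ff)(l,n)=f(l-1,n)+B\,f(l-1,n-\theta^l)+B^Tf(l-1,n+\theta^l),$$

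where

$$B=\mathcal A_{\epsilon_p},\qquad \epsilon_p=\frac12+\frac{\tan(\pi/p)}{2\sqrt3}<1 .$$

Let $E$ be the $3\times3$ matrix with all entries $1/3$. With $Z_\triangle$ and $E$ acting inside every triangle, our network is

$$Z=Z_\triangle+6sE-s\,(F+EF^T).\tag{5}$$

Both $F$ and $EF^T$ are nonnegative with row sums $3$, so $Z$ has zero row sums. The links inside a triangle have weights $D\epsilon/2-2s$ and $D(1-\epsilon)/2-2s$, which are positive by (4). Thus (5) is a network. Each node has two inputs from its own triangle, five from the previous layer and nine from the next. Between any two triangles the total weight is the same in both directions.

The rotation $P$ of all triangles is a symmetry. So are the maps $(l,n)\mapsto(l,n+1)$ and $(l,n)\mapsto(l+1,\theta n)$. Together they generate a transitive group in which $P$ is central, so the network is triangular.

To find its spectrum, consider the three eigenspaces of $P$. On states that are constant within each triangle, $E=I$, $Z_\triangle=0$, and $F$ is a sum of three permutation matrices. There $Z=s(6-F-F^T)$ is symmetric, with spectrum in $[0,12s]\subset[0,\rho]$. By (2), all the associated eigenvalues of $\mathcal J$ have real part $-1$.

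On states proportional to $\phi$ within each triangle, $E=0$ and $Z=z_0-sF$. Moreover,

$$B\phi=-\frac{e^{i\pi/p}}{2\cos(\pi/p)}\,\phi,\qquad B^T\phi=-\frac{e^{-i\pi/p}}{2\cos(\pi/p)}\,\phi .$$

Write $e(t)=e^{2\pi it/p}$ and take a Fourier mode $f(l,n)=f_l\,e(kn)\,\phi$. Then $(Ff)_l=h(k\theta^l)f_{l-1}$, where

$$h(t)=1-\frac{\cos[(2t-1)\pi/p]}{\cos(\pi/p)}=\frac{|1-e(t)|\,|1-e(t-1)|}{2\cos(\pi/p)},\qquad t\in\mathbb Z_p .\tag{6}$$

This function vanishes exactly at $t=0$ and $t=1$, and $0\le h<9/4$.

For $k=0$ the operator $F$ vanishes. For $k\ne0$, the residue $k\theta^l$ takes every nonzero value once around the ring, so exactly one link is cancelled. Number the layers $j=0,\dots,L$, with $L=p-2$, starting from the one where $k\theta^l=1$. The mode then obeys

$$(Zf)_0=z_0f_0,\qquad (Zf)_j=z_0f_j-\kappa_jf_{j-1},\qquad \kappa_j=s\,h(\theta^j)\quad(1\le j\le L).\tag{7}$$

This is an open directed chain. The third eigenspace of $P$ gives the complex conjugate blocks. Since $12s\le|z_0|$, the decomposition also shows that $|z_0|\le\|Z\|\le|z_0|+9s/4$. We have proved the following.

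**Result 1.** *Under (4), the network (5) is triangular and has exactly the same $\alpha$ as the loop it is built from. Its reactivity exceeds that of the loop by at most $9s/8$. Its matrix $Z$ is unitarily equivalent to a direct sum of $p-1$ chains (7), their $p-1$ complex conjugates, and blocks of size one.*

We shall need to know that the couplings $\kappa_j$ behave like the constant $s/2$ over long stretches. Precisely, for every interval $\mathcal I\subset\{1,\dots,L\}$,

$$\prod_{j\in\mathcal I}\kappa_j=(s/2)^{|\mathcal I|}\exp\!\big[O(\sqrt p\,\ln^2p)\big],\tag{8}$$

with an absolute implied constant. The proof uses a classical consequence of the evaluation of Gauss sums [15]: if $p\nmid\nu$, then $\big|\sum_{j\in\mathcal I}e(\nu\theta^j)\big|=O(\sqrt p\ln p)$, uniformly in $\nu$, $\theta$ and $\mathcal I$.

Put $\beta=1-1/p$. From $|1-\beta e(t)|^2\ge\beta|1-e(t)|^2$ we get

$$\ln|1-e(t)|\le-\tfrac12\ln\beta-\sum_{\nu\ge1}\frac{\beta^\nu}{\nu}\,\mathrm{Re}\,e(\nu t).$$

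Sum this over $j\in\mathcal I$, once with $t=\theta^j$ and once with $t=\theta^j-1$. The terms with $p\mid\nu$ contribute negatively and can be dropped. The others contribute $O(\sqrt p\ln^2p)$, because $\sum_\nu\beta^\nu/\nu=\ln p$. The terms $\ln\beta$ and the cosine in (6) contribute $O(1)$. This gives the upper bound in (8).

For the lower bound, the identity $\prod_{t\ne0}|1-e(t)|=p$ gives

$$\kappa_1\cdots\kappa_L=\left(\frac{s}{2\cos(\pi/p)}\right)^{L}\left(\frac{p}{2\sin(\pi/p)}\right)^2\ge(s/2)^L.\tag{9}$$

The complement of $\mathcal I$ consists of at most two intervals. Dividing (9) by the upper bounds for those intervals completes the proof of (8).

## IV. Linear noise approximation

To leading order in $V^{-1/2}$, the rescaled fluctuations obey a linear Langevin equation with drift matrix $\mathcal J$ and unit white noise [5]. For $\alpha<0$, put $R(\omega)=(i\omega-\mathcal J)^{-1}$. The power spectrum matrix and the stationary covariance satisfy

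$$\mathcal P(\omega)=RR^\dagger,\qquad \mathcal C=\int\mathcal P(\omega)\,\frac{d\omega}{2\pi},\qquad \mathcal J\mathcal C+\mathcal C\mathcal J^\dagger=-I .$$

Direct multiplication verifies that

$$R(\omega)=\frac1\rho\,\big(q(\omega)-Z\big)^{-1}\begin{pmatrix}1+i\omega&-\rho\\ \rho-Z&1+i\omega\end{pmatrix},\qquad q(\omega)=\rho+\frac{(1+i\omega)^2}{\rho},\tag{10}$$

where the inverse multiplies each of the four blocks.

We measure the amplification by $\mathcal N=\mathrm{Tr}\,\mathcal C/\Omega$, as in [5]. Uncoupled nodes have $\mathcal N=1$. In a homogeneous network, $\mathcal N$ is the variance of every single node and $\mathrm{Tr}\,\mathcal P/\Omega$ is its power spectrum, both summed over the two species.

If $f$ is a unit eigenvector of $\mathcal C$ with eigenvalue $c$, the Lyapunov equation gives $2c\,\mathrm{Re}\,f^\dagger\mathcal Jf=-1$. The Hermitian part of $\mathcal J$ has spectrum in $[-2-w,\,w]$, so

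$$\mathcal C\ge\frac{I}{2(2+w)},\qquad\text{and}\qquad \mathcal N\le\frac1{|w|}\quad\text{if }w<0.\tag{11}$$

We first bound $\mathcal N$ from above in the reactive case. Assume $\alpha\le-a$ and $w\le W$, with $0<a\le1$ and $W\ge a$. Restrict all matrices to one block of $Z$, of size $k$. Write the eigenvalues of $\mathcal J$ as $-a_j+ib_j$, for $j=1,\dots,2k$. By (2), they can be ordered so that the first $k$ have $a_j\ge1$, while all have $a_j\ge a$.

For every vector $f$,

$$\|(i\omega+2W-\mathcal J)f\|^2-\|(i\omega-\mathcal J)f\|^2=4W\big(W\|f\|^2-\mathrm{Re}\,f^\dagger\mathcal Jf\big)\ge0 .$$

All singular values $\sigma_j$ of $X=I+2WR$ are therefore at least one, which implies $\sum_j(\sigma_j^2-1)\le\prod_j\sigma_j^2-1$. The left side equals $4W\,\mathrm{Re}\,\mathrm{Tr}R+4W^2\,\mathrm{Tr}\,\mathcal P$, and $\mathrm{Re}\,\mathrm{Tr}R>0$ by stability. Hence

$$4W^2\,\mathrm{Tr}\,\mathcal P\le|\det X|^2-1=\sum_{j=1}^{2k}t_j\prod_{l<j}(1+t_l),\qquad t_j=\frac{4W(W+a_j)}{a_j^2+(\omega-b_j)^2}.$$

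Since $1+t_l\le(1+2W/a_l)^2$, each product is at most $(1+2W)^{2k}(1+2W/a)^{2k-2}$. Also

$$\frac1{4W^2}\int t_j\,\frac{d\omega}{2\pi}=\frac1{2a_j}+\frac1{2W}\le\frac1a .$$

The block thus contributes at most $(2k/a)(1+2W)^{2k}(1+2W/a)^{2k-2}$ to $\mathrm{Tr}\,\mathcal C$. The block sizes are at most $m$ and add up to $\Omega$, so we obtain the following bound.

**Result 2.** *Let $0<a\le1$ and $W\ge a$. A homogeneous network with $\alpha\le-a$ and $w\le W$ satisfies*

$$\mathcal N\le\frac2a\,(1+2W)^{2m}(1+2W/a)^{2m-2}\le\frac2a\,Q^{2m},\tag{12}$$

*with $m$ given by (3). In particular, a loop of any length has $\mathcal N\le2(1+2W)^2/a$.*

We turn to the network (5), keeping $r,D,\epsilon,s$ fixed and letting $p\to\infty$. Let $d(\omega)=|q(|\omega|)-z_0|$, which is the smaller of the distances from $q(\omega)$ to $z_0$ and to $\bar z_0$. It is positive because the loop is stable, and it grows like $\omega^2$. In terms of $t=\omega^2$,

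$$\rho^2d(\omega)^2=(\rho^2+1-\rho\,\mathrm{Re}\,z_0-t)^2+(2\sqrt t-\rho\,\mathrm{Im}\,z_0)^2 .$$

This is strictly convex in $t\ge0$, so it has a unique minimizer $t=\omega_*^2$, with $\omega_*\ge0$. When $\epsilon>\frac12$ its derivative at $t=0$ is $-\infty$, and so $\omega_*>0$. Define the gain per layer by

$$g=\frac{s}{2d_*},\qquad d_*=d(\omega_*).\tag{13}$$

On the chain (7), the matrix $(q-Z)^{-1}$ is lower triangular, with entries

$$\big[(q-Z)^{-1}\big]_{jk}=(-1)^{j-k}\,\frac{\kappa_{k+1}\cdots\kappa_j}{(q-z_0)^{j-k+1}},\qquad j\ge k.\tag{14}$$

By (8) and (10), the contribution of all the chains to $\mathrm{Tr}\,\mathcal P(\omega)$ is at most

$$\frac{e^{o(p)}}{1+\omega^2}\,\max\left\{1,\frac{s}{2d(\omega)}\right\}^{2L},\tag{15}$$

uniformly in $\omega$. The blocks of size one contribute $O(\Omega)$ to $\mathrm{Tr}\,\mathcal C$, by the estimate that led to (12).

For a lower bound, keep only the response of $u_L$ to the noise acting on $v_0$ in each of the $2(p-1)$ chains. Equations (10) and (14) give

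$$\mathcal N\ge\frac{2}{3p}\,(\kappa_1\cdots\kappa_L)^2\int\frac{1}{|q(\omega)-z_0|^{2L+2}}\,\frac{d\omega}{2\pi}.\tag{16}$$

Suppose that $g>1$. Use (9), restrict the integral to a fixed neighbourhood of $\omega_*$, and shrink the neighbourhood after letting $p\to\infty$. This gives $\mathcal N\ge g^{2L}e^{-o(p)}$, and (15) gives the matching upper bound. Outside any fixed neighbourhood of $\pm\omega_*$, the maximum in (15) is bounded by a constant smaller than $g$. This establishes the following.

**Result 3.** *Fix a stable loop with $\frac12\le\epsilon<1$ and a strength $s$ obeying (4), and suppose that $g>1$. As $p\to\infty$, the network (5) has*

$$\ln\mathcal N=(2+o(1))\sqrt{\Omega/3}\;\ln g .$$

*At every node, the fraction of the power outside any fixed neighbourhood of $\pm\omega_*$ is exponentially small in $\sqrt\Omega$. The frequency $\omega_*$ is positive whenever $\epsilon>\frac12$.*

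The effect is already large at small sizes, for parameters used in [5]. Take $r=50$ and $z_0=\rho+(0.6+1.3i)^2/\rho$, that is, $D\approx16.52$ and $\epsilon\approx0.509$. This loop has $\alpha=-0.4$ and $w\approx5.2$, and integration of (10) gives $\mathcal N\approx16$.

The value $s=1$ obeys (4) and keeps the reactivity below $6.4$. For $1.1\le\omega\le1.4$ one has $|q-z_0|\le0.104$. Equations (9) and (16) then give $\mathcal N>8\times10^6$ with $60$ nodes, and $\mathcal N>10^{10}$ with $126$ nodes. By (12), no loop of any length with $\alpha\le-0.4$ and $w\le6.4$ reaches $10^3$.

To compare Results 2 and 3 in general, fix $0<a\le1$ and $W\ge a$, and put $b=1-a$. Define $\rho>0$, $z_0$ and $s$ by

$$\rho-\frac{5b^2}{4\rho}=W,\qquad z_0=\rho+\frac{(b+ib/2)^2}{\rho},\qquad s=\frac W{12}.$$

These choices give

$$\mathrm{Re}\,z_0=W+\frac{2b^2}\rho,\qquad \mathrm{Im}\,z_0=\frac{b^2}\rho,\qquad |z_0|^2=W^2+4b^2,\qquad \rho\ge\max\{W,b\}\ge\tfrac12 .$$

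So $z_0$ is of the form (1), and (4) holds. By (2) and Result 1, the network has $\alpha=-a$ and $w\le W/2+9s/8<W$. Furthermore,

$$d_*\le d(b/2)=\frac{a\,|1+b+ib|}{\rho}\le\frac{\sqrt5\,a}{\rho},\qquad Q\le4\rho\cdot\frac{3W}a .$$

It follows that

$$g\ge\frac{W\rho}{24\sqrt5\,a}\ge\frac{Q}{650}.\tag{17}$$

The ratio of consecutive primes tends to one, so the sizes $3p(p-1)$ approximate every large $\Omega$ from below within a factor $1+o(1)$. Combining this with Results 2 and 3 gives the square-root law.

**Result 4.** *Let $0<a\le1$, $W\ge a$ and $Q>650$. Let $\mathcal N_{\max}(\Omega)$ be the supremum of $\mathcal N$ over all $r>0$ and all triangular networks with at most $\Omega$ nodes, subject to $\alpha\le-a$ and $w\le W$. As $\Omega\to\infty$,*

$$2\ln\frac Q{650}-o(1)\le\frac{\ln\mathcal N_{\max}(\Omega)}{\sqrt{\Omega/3}}\le2\ln Q+o(1).$$

*For the supremum over all homogeneous networks, the same holds with the upper bound multiplied by $\sqrt3$.*

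For triangular networks, the ratio of the two bounds tends to one as $Q\to\infty$. The condition $Q>650$ can be met for every $W>0$ by choosing a small damping $a$, independent of $\Omega$. For negative reactivity, (11) excludes any growth with $\Omega$. The threshold for this amplification is therefore the onset of reactivity.

One can instead fix the size and increase the reactivity, as was done in [5]. The bound (12) then grows as $W^{4m-2}$, and we now show that this power is attained.

Let $m+1\ge3$ be a prime power. Take as nodes the $\Omega=m(m+1)$ invertible affine maps $\gamma$ of the field with $m+1$ elements, so that $m=\lfloor\sqrt\Omega\rfloor$. These maps act doubly transitively on the field. Their real orthogonal representation $\pi$ on functions of zero sum therefore has dimension $m$ and is irreducible over $\mathbb C$ [14]. By Schur orthogonality, the vectors $f_{jk}(\gamma)=\sqrt{m/\Omega}\,\pi_{jk}(\gamma)$ are orthonormal and orthogonal to the constants. Put

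$$M=\sum_{j=1}^m\sum_{k=1}^{m-1}f_{j,k+1}f_{jk}^T,\qquad\text{so that}\qquad M_{\gamma\gamma'}=\frac m\Omega\sum_{k=1}^{m-1}\pi_{k+1,k}(\gamma^{-1}\gamma').$$

The matrix $M$ is nilpotent, has zero row and column sums, and has entries smaller than $m^2/\Omega$ in modulus. Hence

$$\mathcal A_{\gamma\gamma'}=\frac1\Omega+\frac{M_{\gamma\gamma'}}{m^2}$$

is positive with unit row sums. It depends only on $\gamma^{-1}\gamma'$, so the network is homogeneous.

Fix a frequency $\omega_1\ge0$, set $D/2=z=\rho-\omega_1^2/\rho$, and let $\rho\to\infty$. The matrix $Z=z(I-\mathcal A)$ has eigenvalues $0$ and $z$ only. By (2), $\alpha=-1$ and $w$ is of order $\rho$. The vectors $f_{11},\dots,f_{1m}$ span a block of $Z$, which is a chain with $m-1$ couplings equal to $z/m^2$. By (14), its end-to-end response has modulus

$$\frac{(z/m^2)^{m-1}\rho^m}{|(1+i\omega)^2+\omega_1^2|^m}.$$

Squaring and integrating bounds $\mathrm{Tr}\,\mathcal C$ below by a positive multiple of $\rho^{4m-2}$.

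**Result 5.** *If $\Omega=m(m+1)$ and $m+1\ge3$ is a prime power, there is a homogeneous network on which $r$ and $D$ can be varied so that $\alpha=-1$, $w\to\infty$, and $\mathcal N$ is of order $w^{4m-2}$. By (12), no homogeneous network of that size allows a higher power while $\alpha$ stays below a fixed negative number.*

Six nodes thus give $w^6$, and no smaller homogeneous network improves on $w^2$. Indeed, for $\Omega=2,3,5$ a transitive group contains a full cycle, so the network is a loop. For $\Omega=4$ the trivial representation occurs once, and the others satisfy $m_\pi^2\le3$.

## V. Thermodynamics of a homogeneous network

The stationary entropy of the fluctuations is $\frac12\ln\det(2\pi e\,\mathcal C)$ [5]. Subtract its value $\Omega\ln(\pi e)$ for uncoupled nodes and call the difference $\Delta\mathcal S$. The inequality of arithmetic and geometric means gives

$$\Delta\mathcal S=\tfrac12\ln\det(2\mathcal C)\le\Omega\ln\mathcal N.\tag{18}$$

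At fixed $a$ and $W$, Result 2 bounds this by $O(\Omega)$ for loops and by $O(\Omega^{3/2})$ for homogeneous networks. To reach the second order, a positive fraction of all directions in phase space must be amplified. We show that this happens in the network (5) whenever $g>1$.

The determinant of $\mathcal C$ factorizes over the blocks of Result 1. By (11), the blocks of size one contribute at least $-O(\Omega)$ to its logarithm.

Consider one chain. Fix $0<\tau\le1$, let $j_0=\lfloor(1-\tau)L\rfloor$, and let $U$ be the covariance matrix of $u_{j_0},\dots,u_L$. A Schur complement of the chain's covariance inherits the lower bound in (11), so

$$\ln\det\mathcal C_{\rm chain}\ge\ln\det U-O(p).$$

Keeping only the noise acting on $v_0$ decreases $U$ in the positive semidefinite order. Put $\psi(\omega)=1/(q(\omega)-z_0)$. By (10) and (14), the remaining matrix is the Gram matrix of the functions $\pm\kappa_1\cdots\kappa_j\,\psi^{j+1}$, with $j_0\le j\le L$. Gram–Schmidt orthogonalization gives

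$$\det U\ge\prod_{k=0}^{L-j_0}\left[(\kappa_1\cdots\kappa_{j_0+k})^2\,\min_{H}\int|\psi|^{2j_0+2}\,|H(\psi)|^2\,\frac{d\omega}{2\pi}\right],\tag{19}$$

where $H$ ranges over the monic complex polynomials of degree $k$.

Let $\tilde H$ be the real monic polynomial whose roots are the moduli of the roots of $H$. Then $|H(\psi)|\ge|\tilde H(\chi)|$, where $\chi=|\psi|$. The function $\chi(\omega)$ does not depend on $p$, has bounded derivative, and takes every value in $(0,1/d_*]$. The integral in (19) is therefore at least a fixed positive multiple of

$$\int_0^{1/d_*}\chi^{2j_0+2}\,\tilde H(\chi)^2\,d\chi .$$

Fix $0<t<g$ and restrict this integral to $[2t/s,\,1/d_*]$, an interval of length $\ell=2(g-t)/s$. The extremal property of Legendre polynomials gives, on that interval,

$$\int\tilde H^2\,d\chi\ge\frac{\ell^{2k+1}}{(2k+1)\binom{2k}{k}^2}\ge\ell\,(\ell/4)^{2k}.$$

Together with (8), this bounds the $k$-th factor in (19) below by

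$$e^{-o(p)}\,t^{2j_0}\left(\frac{g-t}4\right)^{2k},$$

uniformly in $k$. Multiply over $k$, let $p\to\infty$, and then optimize over $\tau$ and $t$. The outcome is $\ln\det\mathcal C_{\rm chain}\ge(c(g)-o(1))\,p^2$, with

$$c(g)=\sup_{0<\tau\le1,\ 0<t<g}\left[2\tau(1-\tau)\ln t+\tau^2\ln\frac{g-t}4\right].$$

This function is nondecreasing in $g$. Taking $1<t<g$ and $\tau$ small shows that $c(g)>0$ for every $g>1$. Taking $\tau=1$ and $t\to0$ shows that $c(g)\ge\ln(g/4)$.

There are $2(p-1)$ chains, all with the same determinant. Hence $\Delta\mathcal S\ge(c(g)-o(1))\,p^3$. Combining this with (12), (17) and (18), we arrive at the entropy law.

**Result 6.** *Under the assumptions of Result 3, the network (5) has $\Delta\mathcal S\ge(c(g)-o(1))(\Omega/3)^{3/2}$, with $c(g)>0$. Under the assumptions of Result 4, the supremum of $\Delta\mathcal S$ over the same class of triangular networks satisfies*

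$$c(Q/650)-o(1)\le\frac{\Delta\mathcal S_{\max}(\Omega)}{(\Omega/3)^{3/2}}\le6\ln Q+o(1).$$

*For all homogeneous networks, the same holds with the upper bound multiplied by $\sqrt3$.*

## VI. Conclusions

At fixed damping and reactivity, lengthening the loop of [5] cannot raise the variance per node beyond a constant. Connecting many copies of it according to a non commutative symmetry can, while all nodes remain equivalent. When $Q>650$, the largest variance is $\exp(\Theta(\sqrt\Omega))$ and the largest entropy is $\Theta(\Omega^{3/2})$, and one sparse network attains both orders. The square root appears because a homogeneous network needs at least $m^2$ nodes to contain a chain of $m$ modes.

These statements concern the linear noise approximation, in which $V\to\infty$ before $\Omega$ grows. They do not describe the nonlinear saturation that occurs at finite volume. The construction also relies on an exact cancellation. A residual coupling $\delta$ on the missing link closes a chain into a ring and moves its eigenvalues away from $z_0$ by $|\delta\,\kappa_1\cdots\kappa_L|^{1/(L+1)}$, so the weights must be tuned with a precision exponential in $\sqrt\Omega$. We have not determined the best constants in Results 4 and 6, or the smallest reactivity that permits the square-root law at a given damping.

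## References

[1] A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).

[2] D. Fanelli, F. Ginelli, R. Livi, N. Zagli and C. Zankoc, Phys. Rev. E **96**, 062313 (2017).

[3] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).

[4] M. G. Neubert and H. Caswell, Ecology **78**, 653 (1997).

[5] S. Nicoletti, N. Zagli, D. Fanelli, R. Livi, T. Carletti and G. Innocenti, *Non normal amplification of stochastic quasi-cycles*, arXiv:1806.10566.

[6] B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).

[7] G. Baggio, V. Rutten, G. Hennequin and S. Zampieri, *Efficient communication over complex dynamical networks: the role of matrix non-normality*, arXiv:1904.02447.

[8] M. Asllani, R. Lambiotte and T. Carletti, *Structure and dynamical behaviour of non-normal networks*, arXiv:1803.11542.

[9] R. S. MacKay, S. Johnson and B. Sansom, R. Soc. Open Sci. **7**, 201138 (2020).

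[10] C. D. Godsil, Linear Algebra Appl. **46**, 43 (1982).

[11] L. Babai, J. Graph Theory **9**, 363 (1985).

[12] Y. Li, B. Xia, S. Zhou and W. Zhu, *A solution to Babai's problems on digraphs with non-diagonalizable adjacency matrix*, arXiv:2208.00887.

[13] L. M. Pecora, F. Sorrentino, A. M. Hagerstrom, T. E. Murphy and R. Roy, Nat. Commun. **5**, 4079 (2014).

[14] J.-P. Serre, *Linear Representations of Finite Groups* (Springer, 1977).

[15] N. M. Korobov, *Exponential Sums and their Applications* (Kluwer, 1992).
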